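# Computational Limits of Non-Linear Low-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ hidden labels from a finite alphabet, observed through a symmetric tensor of order $p$ whose entries pass through an arbitrary noisy channel. We determine which features of the labels can be estimated efficiently, up to a factor $N^{o(1)}$ in the signal-to-noise ratio. They are exactly the features that state evolution learns when $\sqrt N$ labels are revealed. A polynomial-time algorithm recovers them using only a bounded number of revealed labels, and no estimator of degree $N^c$ learns anything more. For channels with bounded scores, no polynomial-time algorithm does either, assuming the partite hypergraph planted clique conjecture. As a consequence, the Gaussian universality of non-linear matrix estimation fails computationally for every $p\ge3$. Two channels with the same Fisher index and Fisher coefficient can have thresholds that differ by a power of $N$, which we compute.

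## 1 Introduction and Related Work

Many inference problems ask for a vector $\mathbf x\in\mathbb R^N$ given noisy, non-linear observations of its products,
$$Y_{i_1\dots i_p}\sim p_{\rm out}(\,\cdot\mid \gamma\, x_{i_1}\cdots x_{i_p}),\qquad \gamma=N^{-\alpha}. \tag{1.1}$$
For matrices, Mergny, Ko, Krzakala and Zdeborová [1] showed that one term of the channel decides the problem. If $k_F$ is the first non-zero order in the expansion of the likelihood, the model behaves like a Gaussian spiked model with signal $\mathbf x^{k_F}$, both for the Bayes estimator and for message passing. They expected a similar result for tensors.

For tensors the main issue is computation. With Gaussian noise and a centered signal, estimation is possible for $\alpha<(p-1)/(2k_F)$, while the known efficient methods need $\alpha<p/(4k_F)$ [2, 3]. Inside this gap, terms of the channel that are statistically negligible can matter.

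Here is a heuristic for the mechanism. Put $\lambda_k=N^{p-1}\gamma^{2k}$, and suppose that a later order $k_M$ of the channel carries a signal $\mathbf x^{k_M}$ with non-zero mean. Up to constants, the squared overlap of message passing then evolves by
$$q\mapsto\lambda_{k_M}+\lambda_{k_F}q^{p-1}.$$
The first term tends to zero. Yet it can start the growth of the second, at a signal strength where neither order is useful alone.

A general channel has many such terms, at different scales and on correlated features, and learning one feature changes the difficulty of the others. We show that a single rule accounts for all these effects.

**Main Contributions —** We treat every order $p\ge2$, every finitely supported prior and every sequence of noisy channels, with no product form or smoothness assumed. The rule is that *efficient estimation is as powerful as state evolution with $\sqrt N$ revealed labels*.

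From the **algorithmic perspective**:

1. We give a polynomial-time algorithm that exactly recovers every feature this state evolution learns (Theorem 3.1).

From the **perspective of lower bounds**:

2. We prove unconditionally that estimators of degree $N^c$ learn nothing else (Theorem 3.2).
3. For bounded scores, we extend this to all polynomial-time algorithms by a reduction from partite hypergraph planted clique (Theorem 3.3).

Both bounds concern estimation, and they apply where detection is easy.

For **model (1.1)**:

4. We compute the threshold and find a new regime (Corollary 3.4), with exponent
$$\alpha_\star=\frac{(p-1)^2}{2\,(k_F+(p-2)k_M)}.$$

For example, take $p=3$, and let $x=2$ with probability $1/9$ and $x=-1$ otherwise. The channels $\mathrm{Bernoulli}(\frac12+w^3)$ and $\mathrm{Bernoulli}(\frac12+w^3+w^4)$ have the same Gaussian equivalent and the same statistical threshold $\alpha=1/3$. Their computational thresholds are $1/4$ and $2/7$.

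**Further Related Works —** State evolution for tensors, and the benefit of side information or of a non-zero mean, appear in [2, 4]. In Gaussian tensor PCA, smoothing is known to act like a start at squared overlap $N^{-1/2}$ [5]. Our rule makes this observation a two-sided theorem for all finite-alphabet models. Sequential learning of features has been studied for multi-index models [6, 7] and for a matrix–tensor model [8].

Our spectral step follows tensor unfolding [2, 3] and the subsampled power iteration of [9]. Kunisky [10] proved testing lower bounds for generalized block models in terms of their marginal order. Low-degree estimation bounds begin with Schramm and Wein [11], whose cumulant inequality we use. Finer results are known for the Gaussian matrix model [12, 13], and for planted dense subhypergraphs and tensor PCA [14]. Those works treat particular models. We give up constant factors and obtain a classification of all channels.

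Our reduction uses the Gaussianization of [15, 16] and two ideas of Brennan and Bresler [17]: mapping a partite clique through a matrix of candidate signals, and guessing clique vertices to fill in diagonals. Reductions to estimation problems with an easy detection problem are studied in [18]. The new step here is Proposition C.1, which absorbs the linear part of the observation into side information. It is inspired by Bolthausen's conditioning method [19].

## 2 Model and Assumptions

### 2.1 Notations

Fix $p\ge2$ and a law $\pi$ of full support on a finite set $\mathcal X$. Let $H=L^2(\pi)$ and $\delta_a=\mathbf 1_{\{a\}}/\pi(a)$, so that $\langle\delta_a,f\rangle=f(a)$. We write $f\otimes f$ for the operator $g\mapsto\langle f,g\rangle f$.

For a partition $\mathcal P$ of $\mathcal X$ into *cells*, $\Pi$ is the conditional expectation given the cell. We put $\Pi^\perp=I-\Pi$ and denote its range by $H_{\mathcal P}$. This space is spanned by the $\delta_a-\delta_{a'}$ with $a,a'$ in a common cell. The symbol $\preceq_{\mathcal P}$ denotes the order of quadratic forms on $H_{\mathcal P}$.

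Constants $c,C$ do not depend on $N$, which is large. "W.h.p." means with probability $1-o(1)$. Algorithms know the model and use real arithmetic. They can sample Gaussians, evaluate Gaussian integrals of bounded dimension, and evaluate or sample densities of a single entry.

### 2.2 Structure of the Model

The labels $x_1,\dots,x_N$ are i.i.d. with law $\pi$. Given the labels, we observe independent entries
$$Y_e\sim P_{x_e},\qquad e\subset[N],\quad |e|=p .$$
The laws $(P_z)_{z\in\mathcal X^p}$ may depend on $N$, and are invariant under permutations of $z$.

In addition, each label is revealed independently with probability
$$\nu=N^{-1/2}.$$
Our lower bounds allow full use of these labels. Our algorithm uses only one revealed vertex of each label, to break symmetries such as a global sign. Without them, it can try all choices and return a list of polynomial size.

### 2.3 Definitions

Fix a reference law $P_0$ and put $\theta(z)=\mathrm dP_z/\mathrm dP_0-1\in L^2(P_0)$. These functions span a space $E_\theta$ of bounded dimension. Extend $\theta$ multilinearly to $H^p$ by $\theta(\delta_{z_1},\dots,\delta_{z_p})=\theta(z)$.

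The *Fisher form* $\mathsf F$ is the multilinear form on symmetric operators determined by
$$\mathsf F(f_1\otimes f_1,\dots,f_p\otimes f_p)=N^{p-1}\|\theta(f_1,\dots,f_p)\|^2 .$$
It is symmetric, and on positive semidefinite operators it is increasing in each argument. For $Q\succeq0$, define the operator $\mathsf R(Q)$ by
$$\langle f,\mathsf R(Q)f\rangle=\mathsf F(f\otimes f,Q,\dots,Q).$$

For $S\succeq0$, consider one label $x\sim\pi$ and an observation $\omega$ made of three parts:

- $S^{1/2}\delta_x+g$, with $g$ standard Gaussian in $H$;
- the cell of $x$;
- with probability $\nu$, the label $x$ itself.

The *overlap* $\mathsf Q_{\mathcal P}(S)$ is defined by
$$\langle f,\mathsf Q_{\mathcal P}(S)f\rangle=\mathbb E\big(\mathbb E[f(x)\mid\omega]\big)^2 .$$
It equals $\Pi$ plus an operator on $H_{\mathcal P}$, and it lies between $\nu I$ and $I$. We drop the subscript when there is only one cell.

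*State evolution with multiplier $\kappa$* is the increasing sequence
$$S_0=0,\qquad S_{t+1}=\kappa\,\mathsf R(\mathsf Q(S_t)). \tag{2.1}$$
For $\kappa=1/(p-1)!$ this is the usual state evolution of the Gaussian model with mean $\theta(x_e)$. Its limit $S_\infty$ defines the *separation* of two labels,
$$d_\kappa(a,a')=\langle\delta_a-\delta_{a'},S_\infty(\delta_a-\delta_{a'})\rangle .$$

An estimator has *degree at most $D$* if, for each value of the revealed data, it is a sum of functions of at most $D$ entries of $Y$.

### 2.4 Assumptions

**Hypothesis 2.1 (Noisy channel).** There is $c_0>0$ with $c_0\le \mathrm dP_z/\mathrm dP_0\le1/c_0$ for all $z$ and $N$.

We assume this throughout. The next two hypotheses are used only in Theorem 3.3.

**Hypothesis 2.2 (Bounded scores).** There is a space $E\subset L^2(P_0)$ of centered functions, of bounded dimension, on which $\|\cdot\|_\infty\le N^{o(1)}\|\cdot\|_2$. Every $\theta(z)$ is within $N^{-p-1}$ of $E$ in sup norm.

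**Hypothesis 2.3 (Partite hypergraph planted clique [17]).** Take $k$ parts of $n$ vertices each, with $k\le n^{1-\delta}$ for a fixed $\delta>0$. Under the null, each $p$-set of vertices is an edge independently with probability $1/2$. Under the alternative, one uniform vertex is chosen in each part, and all $p$-sets of chosen vertices are also made edges. Every randomized polynomial-time test has advantage $o(1)$.

### 2.5 Examples

**Non-linear rank-one tensors —** Take (1.1) with $\alpha>0$ and $\mathcal X\subset\mathbb R$. Assume that for every $K$, uniformly in $y$,
$$\frac{p_{\rm out}(y\mid w)}{p_{\rm out}(y\mid0)}=1+\sum_{k=1}^Kw^ks_k(y)+O(|w|^{K+1}), \tag{2.2}$$
with bounded $s_k$. This covers smooth positive channels with finitely many outputs, and smooth non-linearities with additive Student noise. Hypotheses 2.1 and 2.2 hold with $E=\mathrm{span}(s_1,\dots,s_K)$ and $K$ large.

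Write $m_k=\mathbb E_\pi x^k$ and
$$k_F=\min\{k:s_k\ne0\},\qquad k_M=\min\{k:s_k\neq0,\ m_k\ne0\},$$
with $\min\emptyset=\infty$. The first is the critical Fisher index of [1], and we assume it is finite.

**Sparse models —** Let each $p$-set be an edge with probability $\Gamma N^{-p}W(x_e)$, where $W>0$ is fixed and symmetric and $\Gamma\ll N^p$. This includes hypergraph block models. Hypothesis 2.1 holds, so Theorems 3.1 and 3.2 apply.

## 3 Main results

### 3.1 State Evolution Determines What Can Be Computed

**Theorem 3.1 (Algorithm).** For every $\varepsilon>0$ there is a polynomial-time algorithm which w.h.p. outputs a partition $\mathcal P$ and the correct cell of every $x_i$, such that $d_{N^{-\varepsilon}}(a,a')<1$ whenever $a,a'$ share a cell.

*Proof.* The algorithm refines a partition by alternating message passing and power iteration. If neither makes progress, the messages certify that state evolution stalls. See App. B. ∎

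In the next two theorems, fix $\varepsilon>0$, $f\in H$ and a partition $\mathcal P$ such that, for large $N$,
$$d_{N^{\varepsilon}}(a,a')\le1\quad\text{whenever $a,a'$ share a cell.} \tag{3.1}$$
The quantity $\|\Pi^\perp f\|^2$ is the smallest error in estimating $f(x)$ from the cell of $x$ alone.

**Theorem 3.2 (Low-degree lower bound).** There is $c>0$ such that every estimator $F$ of degree at most $N^c$ satisfies
$$\mathbb E(F-f(x_1))^2\ge\|\Pi^\perp f\|^2-o(1).$$

**Theorem 3.3 (Lower bound for all efficient algorithms).** Under Hypotheses 2.2 and 2.3, every randomized polynomial-time estimator satisfies
$$\frac1N\sum_i\mathbb E(\hat f_i-f(x_i))^2\ge\|\Pi^\perp f\|^2-o(1).$$

*Proof of both theorems.* App. C builds a Gaussian version of the model from weak side information and centered tensors below their spectral thresholds. App. D shows that low-degree polynomials cannot use these tensors. App. E produces them from a planted clique. ∎

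If moreover $d_{N^{-\varepsilon}}\ge1$ across the cells of $\mathcal P$, Theorem 3.1 attains these bounds. The optimal efficient error is then $\|\Pi^\perp f\|^2+o(1)$.

### 3.2 The Threshold of the Non-Linear Rank-One Model

**Corollary 3.4.** Assume (2.2) and that $x^{k_F}$ is not constant. Define $\alpha_\star$ as follows.

| Case | Condition | $\alpha_\star$ |
|---|---|---|
| (i) | $m_{k_F}\ne0$ | $\dfrac{p-1}{2k_F}$ |
| (ii) | $m_{k_F}=0$, and either $\pi$ is symmetric or $k_M\ge(2-\frac1p)k_F$ | $\dfrac p{4k_F}$ |
| (iii) | $m_{k_F}=0$, $k_M<(2-\frac1p)k_F$ and $m_{k_F+k_M}\ne0$ | $\dfrac{(p-1)^2}{2(k_F+(p-2)k_M)}$ |

For $\alpha<\alpha_\star$, the vector $\mathbf x^{k_F}$ can w.h.p. be recovered exactly in polynomial time. For $\alpha>\alpha_\star$, estimators of degree $N^c$ have error at least $\mathrm{Var}(x^{k_F})-o(1)$ per coordinate. Under Hypothesis 2.3, so do all polynomial-time estimators.

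*Proof.* See App. F. ∎

For $p=2$ all three exponents equal $1/(2k_F)$, the scale found in [1]. For $p\ge3$, exponent (iii) lies strictly between the other two, so the Gaussian equivalent gives the wrong threshold. Case (iii) is impossible when $k_F=1$. In this model, the failure of universality is therefore specific to channels with zero Fisher information.

Priors outside the three cases are still covered by Theorems 3.1–3.3, but we give no closed formula for them.

### 3.3 Models with a Single Scale

Suppose that $\langle\theta(z),\theta(z')\rangle$ is $N^{\beta-p+o(1)}$ times a fixed kernel. In a sparse model, this means $N^{\beta+o(1)}$ edges.

Let $j(\mathcal P)$ be the least $j\ge1$ such that $\theta$ is non-zero on $H_{\mathcal P}^{\otimes j}\otimes(\Pi H)^{\otimes(p-j)}$. Let $j_\star$ be the maximum of $2$ and of $j(\mathcal P)$ over all partitions other than the one into singletons.

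**Corollary 3.5.** If $\beta>j_\star/2$, all labels can w.h.p. be recovered in polynomial time. If $\beta<j_\star/2$, then (3.1) holds for some $\varepsilon>0$ and some partition with a cell of size at least two.

*Proof.* See App. F. ∎

For the one-cell partition, $j(\mathcal P)$ is the order that appears in [9, 10]. Full recovery is governed by the worst partition, in analogy with the leap exponents of [6, 7].

All these results concern a fixed finite alphabet and determine powers of $N$. They do not describe the critical window or its constants.

## A Barriers for State Evolution

We often use the following fact. If $g,g'$ are independent standard Gaussian vectors and $\|L\|\le1$, then
$$L(v+g)+(I-LL^\top)^{1/2}g'=Lv+\text{standard Gaussian noise}. \tag{A.1}$$

**Lemma A.1.** Let $S,S'\succeq0$.

1. If $S\preceq_{\mathcal P}S'$, then $\mathsf Q(S)\preceq\mathsf Q_{\mathcal P}(S)\preceq\mathsf Q_{\mathcal P}(S')$.
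2. $\|\mathsf Q_{\mathcal P}(S+S')-\mathsf Q_{\mathcal P}(S)\|\le C\|S'\|$.
3. If $\|S\|\le1$, then $\mathsf Q_{\mathcal P}(S)\succeq S/2$.
4. If $S=\sum_{l\le L}\phi_l\otimes\phi_l$ with $\|\phi_l\|_\infty\le\eta\le1$, then
$$\mathsf Q_{\mathcal P}(S)\preceq C_{L,d}\Big(\sum_\psi\psi\otimes\psi+(\nu+\eta^{2d+2})I\Big),$$
where $\psi$ ranges over the products of a cell indicator and a monomial of degree at most $d$ in the $\phi_l$.

*Proof.* (1) Given the cell, $\Pi\delta_x$ is known. On $H_{\mathcal P}$ we have $S^{1/2}=LS'^{1/2}$ with $\|L\|\le1$. So (A.1) simulates one channel from the other.

(2) The channel $S+S'$ is equivalent to independent channels $S$ and $S'$. The second carries at most $\frac12\mathrm{Tr}\,S'$ nats. By Pinsker's inequality, it changes the posterior mean of $f$ by at most $\|f\|_\infty^2\mathrm{Tr}\,S'$ in mean square.

(3) The statistic $Z=\langle S^{1/2}f,S^{1/2}\delta_x+g\rangle$ has $\mathbb Ef(x)Z=\langle f,Sf\rangle$ and $\mathbb EZ^2\le2\langle f,Sf\rangle$. Apply Cauchy–Schwarz.

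(4) The channel is equivalent to observing $\phi(x)+g\in\mathbb R^L$. With $\ell_g(a)=e^{\phi(a)\cdot g-|\phi(a)|^2/2}$,
$$\langle f,\mathsf Q_{\mathcal P}(S)f\rangle\le\nu\|f\|^2+\sum_{\text{cells }A}\mathbb E_g\frac{\langle f,\mathbf 1_A\ell_g\rangle^2}{\langle\mathbf 1_A,\ell_g\rangle}.$$
The denominator is at least $ce^{-C|g|}$. Expand $\ell_g$ in $\phi$ to degree $d$. The coefficients are $O(e^{C|g|})$ and the remainder is $O(\eta^{d+1}e^{C|g|})$. ∎

**Definition.** A *$\kappa$-barrier* is a pair $(\mathcal P,S)$, with $S\succeq0$ supported on $H_{\mathcal P}$, such that
$$\|S\|\le1/\log N,\qquad \kappa\,\mathsf R(\mathsf Q_{\mathcal P}(S))\preceq_{\mathcal P}S .$$

**Lemma A.2.**

1. If $(\mathcal P,S)$ is a $\kappa$-barrier, then $d_\kappa=o(1)$ within its cells.
2. There is a $(\kappa/\log^5N)$-barrier in which any two labels with $d_\kappa\le1$ share a cell.
3. If $(\mathcal P,S)$ is a $\kappa$-barrier and $Q=\mathsf Q_{\mathcal P}(S)$, then
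$$\mathsf F(\Pi^\perp,\Pi^\perp,Q,\dots,Q)\le C/\kappa. \tag{A.2}$$

*Proof.* (1) By induction and Lemma A.1(1), $S_t\preceq_{\mathcal P}S$ for all $t$.

(2) Let the cells be the connected components of the graph $\{d_\kappa\le\log^2N\}$. Since $\sqrt{d_\kappa}$ is a pseudometric, $\|\Pi^\perp S_\infty\Pi^\perp\|\le C\log^2N$. The channel $S_\infty$ determines the cell with error probability $e^{-c\log^2N}$. Hence
$$\mathsf Q_{\mathcal P}(S_\infty)\preceq\mathsf Q(S_\infty)+\nu I\preceq2\mathsf Q(S_\infty).$$
Take $S=\Pi^\perp S_\infty\Pi^\perp/\log^4N$. As $S_\infty$ is a fixed point of (2.1), we get $\kappa\mathsf R(\mathsf Q_{\mathcal P}(S))\preceq2^{p-1}S_\infty$, which gives the claim.

(3) Let $f_i$ be an orthonormal eigenbasis of $Q$ on $H_{\mathcal P}$, with eigenvalues $q_i>0$. The barrier inequality and Lemma A.1(3) give
$$q_l\,\mathsf F(f_i\otimes f_i,f_l\otimes f_l,Q,\dots,Q)\le\langle f_i,\mathsf R(Q)f_i\rangle\le 2q_i/\kappa .$$
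By the symmetry of $\mathsf F$ we may assume $q_i\le q_l$. So each term is at most $2/\kappa$, and we sum over $i,l$. ∎

## B Proof of the Algorithmic Result (Thm. 3.1)

### B.1 Outline of the Proof

Put $\zeta=\varepsilon/(p+2)$. In this appendix, $X\lesssim X'$ means that $X\le(\log N)^CX'$ w.h.p. A *group* is a set of at least $cN$ vertices, fixed in advance. Each construction splits its group into boundedly many smaller ones.

Let $(\chi_r)$ be an orthonormal basis of $E_\theta$, and put $\theta_r=\langle\theta,\chi_r\rangle$. Under $P_z$, the variable $\chi_r(Y)$ has mean $\theta_r(z)$ and bounded variance.

A *probe* on a group $A$ is an index $r$ and a unit vector $(c_J)$ indexed by the $(p-1)$-subsets of $A$. It is computed from the cells and the entries inside $A$. Its *response* at $i\notin A$ is $\sum_Jc_J\chi_r(Y_{J\cup i})$. Given the labels and the probe, the response has bounded variance and mean $\sigma(x_i)$, where
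$$\sigma(a)=\sum_Jc_J\theta_r(a,x_J).$$
We call $\|\Pi^\perp\sigma\|$ the *spread* of the probe.

**Proposition B.1.** Given a partition $\mathcal P$ and the true cells in a group, one can compute $O(\log^2N)$ probes on that group in polynomial time, with the following property. If $\mathcal P$ carries no $N^{-\varepsilon}$-barrier, then w.h.p. one of them has spread at least $N^{\zeta/3}$.

*Proof of Theorem 3.1.* Put $\ell=\lceil3/\zeta\rceil$. Call the first revealed vertex of each label an *anchor*. W.h.p. all anchors lie in the first half of $[N]$. Fix $2^{|\mathcal X|}(2\ell+2)$ disjoint groups in the second half.

Start from the one-cell partition. Given $\mathcal P$ and the cells, apply Proposition B.1 in every group. By Chebyshev's inequality, w.h.p. the responses at the anchors give every $\sigma$ to accuracy $N^{\zeta/6}$.

In each group, look for a probe whose anchor responses leave a gap of length $N^{\zeta/3}/(2|\mathcal X|)$ that separates two labels of one cell. If some group has none, stop. By Proposition B.1, w.h.p. this happens only when $\mathcal P$ carries a barrier. Lemma A.2(1) then gives the conclusion.

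Otherwise, the midpoint of each gap defines a known set $B\subset\mathcal X$ that splits a cell. Thresholding the response at $i$ returns $\mathbf 1\{x_i\in B\}$ with error probability $O(N^{-2\zeta/3})$. These errors are conditionally independent across the groups not containing $i$. So w.h.p. no vertex suffers more than $\ell$ errors.

Some $B$ occurs in at least $2\ell+2$ groups. A majority vote over these groups finds $\mathbf 1\{x_i\in B\}$ for all $i$. Refine $\mathcal P$ by $B$ and repeat.

Reusing the data is legitimate. We take a union bound over the finitely many partitions, each run with its true cells. ∎

### B.2 Message Passing

For a vector $w$ on a group, write $\hat w=N^{-1}\sum_iw_i\delta_{x_i}$. Call a deterministic $\psi\in H$ *available* if, in any group, we can compute from the cells and the internal entries a vector $w$ with
$$|w|^2\lesssim N,\qquad\|\hat w-\psi\|\lesssim N^{-1/2}.$$
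Cell indicators are available.

Let $\mathcal W$ be a family of boundedly many bounded available functions, containing the cell indicators. Put
$$Q=\nu I+\sum_{\psi\in\mathcal W}\psi\otimes\psi,\qquad \tau=\mathsf F(\Pi^\perp,I,Q,\dots,Q).$$
Compute a vector $w$ for each $\psi\in\mathcal W$, and let $\hat Q=\sum\hat w\otimes\hat w$. Since $\|\hat w-\psi\|^2\ll\nu$ and $\Pi\preceq CQ$, we have w.h.p.
$$\hat Q\preceq2Q,\qquad Q\preceq3(\hat Q+\nu\Pi^\perp). \tag{B.1}$$

**Lemma B.2.** Suppose $\tau<N^\zeta$. For each $r$ and $\psi_2,\dots,\psi_p\in\mathcal W$, let
$$\phi=N^{-\zeta+(p-1)/2}\,\Pi^\perp\theta_r(\cdot,\psi_2,\dots,\psi_p).$$
Then $\|\phi\|^2\le CN^{-\zeta}$. Every product of a cell indicator and boundedly many such $\phi$ is available.

*Proof.* The norm bound follows from $Q\preceq CI$.

Set aside two groups $A,A'$. For one factor $\phi$, compute $w_2,\dots,w_p$ on further disjoint groups. For $i\in A\cup A'$, put
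$$u_i=N^{-\zeta-(p-1)/2}\sum_{i_2,\dots,i_p}w_{2,i_2}\cdots w_{p,i_p}\,\chi_r(Y_{\{i,i_2,\dots,i_p\}}).$$
Condition on the labels and entries inside the further groups. The pairs $(x_i,u_i)$ are then i.i.d. Given $x_i$, the variable $u_i$ has variance $o(1)$ and mean $\sigma(x_i)$, where
$$\sigma=N^{-\zeta+(p-1)/2}\theta_r(\cdot,\hat w_2,\dots,\hat w_p).$$
Replace the $\hat w_l$ by the $\psi_l$ one at a time. By (B.1),
$$\|\Pi^\perp\sigma-\phi\|^2\lesssim N^{-2\zeta-1}\tau\le N^{-1}.$$

The within-cell averages of $u$ over $A'$ give $\Pi\sigma$ with error $\lesssim N^{-1/2}$. Subtract them from the $u_i$ with $i\in A$. The result has bounded second moment, and its conditional mean is $\phi(x_i)$ up to an error $\lesssim N^{-1/2}$.

Use separate groups for the vectors $w_l$ of each factor. Given the data outside $A$, the factors at $i\in A$ are then independent given $x_i$. Multiply them together, and then by the cell indicator and by $N/|A|$. Markov's and Chebyshev's inequalities give the two required bounds. ∎

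Suppose that $\tau<N^\zeta$. Add to $\mathcal W$ all these products of degree at most $\lceil1/\zeta\rceil$, and let $Q'\succeq Q$ be the new operator. Put
$$S=\nu\Pi^\perp+\sum\phi\otimes\phi .$$
Since $\mathsf R(Q)-\mathsf R(Q-\nu I)\preceq_{\mathcal P}(p-1)\nu\tau I$, we have $N^{-2\zeta}\mathsf R(Q)\preceq_{\mathcal P}S$. By Lemma A.1(2) and (4), $\mathsf Q_{\mathcal P}(S)\preceq CQ'$.

If $Q'\preceq N^\zeta Q$, it follows that
$$\mathsf R(\mathsf Q_{\mathcal P}(S))\preceq_{\mathcal P}CN^{(p+1)\zeta}S,$$
so $(\mathcal P,S)$ is an $N^{-\varepsilon}$-barrier. If there is no such barrier, we must therefore have $\det Q'\ge N^\zeta\det Q$.

We always have $\nu I\preceq Q\preceq CI$. So, starting from the cell indicators, we reach $\tau\ge N^\zeta$ within $\lceil|\mathcal X|/\zeta\rceil$ enlargements. The algorithm performs at most this many.

### B.3 The Spectral Step

Now let $\tau\ge N^\zeta$. Compute the vectors for $\mathcal W$ on $p-1$ disjoint groups, one for each of the slots $2,\dots,p$. Expand $\tau$ using (B.1), with $I\preceq C(\hat Q+\Pi^\perp)$ in the second slot. This gives $j\ge1$, an index $r$ and vectors $w_{j+1},\dots,w_p$ such that
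$$\Theta=N^{(p-j)/2}\theta_r(\cdot,\dots,\cdot,\hat w_{j+1},\dots,\hat w_p),\qquad\Theta^\circ=(\Pi^\perp)^{\otimes j}\Theta$$
satisfy
$$\|\Theta^\circ\|^2\ge cN^\zeta\quad\text{if }j=1,\qquad\|\Theta^\circ\|^2\ge cN^{\zeta-j/2}\quad\text{if }j\ge2 .$$
The algorithm tries all of the boundedly many choices. If $j=1$, the normalized product $w_2\otimes\dots\otimes w_p$ is a probe with spread $\gtrsim N^{\zeta/2}$.

Let $j\ge2$. Contract $N^{-(p-j)/2}\chi_r(Y)$ with $w_{j+1},\dots,w_p$. On the unused vertices this gives an array $Z$ of order $j$. Its entries are conditionally independent, with mean $\Theta(x_{\mathbf i})$ and variance $\lesssim1$. View $\Theta^\circ$ as a map $H_{\mathcal P}\to H_{\mathcal P}^{\otimes(j-1)}$, or its adjoint as needed. Its top singular value satisfies $\varrho^2\ge cN^{\zeta-j/2}$.

Take index sets $I_0,I_1,\dots$ on fresh groups. For even $t$, $I_t$ is one group. For odd $t$, it is a product of $j-1$ groups. Given a unit vector $v_t$ on $I_t$, form $Zv_t$ on $I_{t+1}$ and subtract within-cell averages in each mode. Call the result $y$, and put $v_{t+1}=y/|y|$. Each step uses new entries.

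Put $b_t=\sum_{\mathbf i}v_{t,\mathbf i}\delta_{x_{\mathbf i}}$, where $\delta_{x_{\mathbf i}}$ is the tensor product over the modes. Because $v_t$ is centered, $b_t$ lies in $H_{\mathcal P}$ or $H_{\mathcal P}^{\otimes(j-1)}$. Centering also removes the difference between $\Theta b_t$ and $\Theta^\circ b_t$. Label frequencies in each group are $\pi(1+o(1))$, so
$$\sum_{\mathbf i}y_{\mathbf i}\delta_{x_{\mathbf i}}=|I_{t+1}|\big(\Theta^\circ b_t+o(\|\Theta^\circ b_t\|)\big)+\text{noise},\qquad\|\text{noise}\|\lesssim|I_{t+1}|^{1/2},$$
and $|y|\lesssim|I_{t+1}|^{1/2}(1+\|\Theta^\circ b_t\|)$.

Say that $b_t$ is *aligned* if its component on the top singular vector is at least $c\|b_t\|$. Suppose that $b_t$ is aligned and that $|I_{t+1}|^{1/2}\varrho\|b_t\|\ge N^c$. Then the noise is negligible, $b_{t+1}$ is aligned, and
$$\|b_{t+1}\|\gtrsim|I_{t+1}|^{1/2}\min(1,\varrho\|b_t\|). \tag{B.2}$$

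Start from $v_0=(e_i-e_{i'})/\sqrt2$, trying all pairs in a common cell among the first $\log N$ vertices of $I_0$. W.h.p. every label occurs there. So one choice is aligned and has $\|b_0\|\ge c$.

If $t$ is even and $b_t$ is aligned with $\|b_t\|\gtrsim1$, then (B.2) applies twice and gives
$$\varrho\|b_{t+1}\|\gtrsim\min\big(N^{\zeta/2},N^{\zeta-1/2}\|b_t\|\big),\qquad\|b_{t+2}\|\gtrsim\min\big(N^{1/2},N^\zeta\|b_t\|\big).$$
At $t=2\lceil1/\zeta\rceil$ we have $\|b_t\|\gtrsim N^{1/2}$, and hence $\varrho\|b_{t+1}\|\gtrsim N^{\zeta/2}$. The normalized product $v_{t+1}\otimes w_{j+1}\otimes\dots\otimes w_p$ is then a probe with spread $\gtrsim N^{\zeta/2}$. This proves Proposition B.1. ∎

## C Gaussian Simulation behind a Barrier

Assume (3.1). By Lemma A.2(2), there is an $N^{5\zeta}$-barrier for some fixed $\zeta\in(0,\frac12)$, whose partition is at least as coarse as the given one. Coarsening increases $\|\Pi^\perp f\|$. So it suffices to prove Theorems 3.2 and 3.3 for this barrier, which we denote by $(\mathcal P,S)$. Put $Q=\mathsf Q_{\mathcal P}(S)$.

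**Proposition C.1.** There is side information $\omega=(\omega_i)$ containing the cells and the revealed labels, such that the pairs $(x_i,\omega_i)$ are i.i.d. and the following holds. Put
$$\rho_i=\mathbb E[\delta_{x_i}\mid\omega_i],\qquad\xi_i=\delta_{x_i}-\rho_i\in H_{\mathcal P}.$$
For $J\subset[N]$ with $1\le|J|\le p$, let
$$B_J=\mu_{|J|}\bigotimes_{i\in J}\xi_i+\text{independent standard Gaussian noise},$$
where $\mu_1=N^{-1}$ and $\mu_j=N^{-j/4-\zeta}$ for $j\ge2$. Then:

1. $\mathbb E\,\mathrm{Var}(f(x_i)\mid\omega)=\|\Pi^\perp f\|^2-o(1)$.
2. There are a constant $K$ and an array
$$G_e=\theta(x_e)+\sqrt K N^{-\zeta}W_e,$$
where the $W_e$ are i.i.d. standard Gaussians in $E_\theta$, independent of the labels and of the revealed set. On an $\omega$-measurable event of probability $1-o(1)$, $G$ is an affine function of $B$. Its coefficients are computed in polynomial time from $\omega$ and independent auxiliary Gaussians.

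*Proof.* **Side information.** Define
$$\Sigma_0=0,\qquad Q_t=\mathsf Q_{\mathcal P}(\Sigma_t),\qquad\Sigma_{t+1}=N^{3\zeta}\,\Pi^\perp\mathsf R(Q_t)\Pi^\perp .$$
By induction, $\Sigma_t$ increases, $\Sigma_t\preceq S$ and $Q_t\preceq Q$. The difference $Q_t-Q_{t-1}$ is supported on $H_{\mathcal P}$. So (A.2) and Lemma A.1(2) give
$$\|\Sigma_{t+1}-\Sigma_t\|\le CN^{-2\zeta}\|Q_t-Q_{t-1}\|\le CN^{-2\zeta}\|\Sigma_t-\Sigma_{t-1}\| .$$
Fix a constant $T$ with $\|\Sigma_{T+1}-\Sigma_T\|\le N^{-2}$.

Let $\omega_i$ consist of the cell, the label if it is revealed, and
$$h_{i,t}=(\Sigma_t-\Sigma_{t-1})^{1/2}\delta_{x_i}+g_{i,t},\qquad1\le t\le T .$$
Let $\rho_{i,t}$ be the posterior mean of $\delta_{x_i}$ given the data up to round $t$. Then $\mathbb E\rho_{i,t}\otimes\rho_{i,t}=Q_t$. Claim 1 follows from $\|Q_T-\Pi\|\le\nu+C\|S\|$.

By multilinearity,
$$\theta(x_e)=\sum_{J\subset e}\theta(\xi_J,\rho_{e\setminus J}). \tag{C.1}$$
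The term $J=\emptyset$ is known from $\omega$. We produce the other terms, multiplied by $N^\zeta$, in Gaussian noise.

**Linear terms.** For a $(p-1)$-set $J'$, $u\in H_{\mathcal P}$ and $0\le t\le T$, put
$$D_{t,J'}u=\theta(u,\rho_{J',t})-\theta(u,\rho_{J',t-1}),$$
omitting the second term when $t=0$. These differences sum over $t$ to $\theta(u,\rho_{J'})$. The product $\bigotimes_{i\in J'}\rho_{i,t}$ is a martingale in $t$, so
$$\mathbb E\sum_{J'}\|D_{t,J'}u\|^2\le N^{-3\zeta}\langle u,(\Sigma_{t+1}-\Sigma_t)u\rangle .$$
Apply Markov's inequality in an eigenbasis of $\Sigma_{t+1}-\Sigma_t$. The dimension is bounded, so w.h.p.
$$N^{2\zeta}\sum_{J'}\|D_{t,J'}u\|^2\le\langle u,(\Sigma_{t+1}-\Sigma_t)u\rangle\quad\text{for all }u\in H_{\mathcal P}. \tag{C.2}$$
Both this event and the maps $D_{t,J'}$ are determined by the data up to round $t$.

For $t<T$, (C.2) lets us apply (A.1) to the fresh observation $h_{i,t+1}$. We obtain $(N^\zeta D_{t,J'}\Pi^\perp\delta_{x_i})_{J'\not\ni i}$ in standard Gaussian noise. Subtracting the known $N^\zeta D_{t,J'}\Pi^\perp\rho_i$ leaves $N^\zeta D_{t,J'}\xi_i$ with the same noise.

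For $t=T$, apply (A.1) to $B_{\{i\}}$ instead. This is allowed by (C.2) and the choice of $T$.

**Higher terms.** Let $j\ge2$, and consider the map $u\mapsto(\theta(u,\rho_{J'}))_{|J'|=p-j}$ on $H_{\mathcal P}^{\otimes j}$. By (A.2) and $Q\succeq\nu I$, its expected squared Hilbert–Schmidt norm is at most
$$N^{1-j}\,\mathsf F(\underbrace{\Pi^\perp,\dots,\Pi^\perp}_j,Q,\dots,Q)\le CN^{1-j}\nu^{2-j}N^{-5\zeta}=CN^{-j/2-5\zeta}.$$
So w.h.p. its norm is at most $N^{-\zeta}\mu_j$. Applying (A.1) to $B_J$ gives $(N^\zeta\theta(\xi_J,\rho_{e\setminus J}))_{e\supset J}$ in standard Gaussian noise.

**Assembly.** If one of these norm bounds fails, define the corresponding term from the true labels with fresh noise. Order the noise arrays by round, and put those built from $B$ last. Each array is standard Gaussian given the labels, the revealed set and all earlier randomness. The arrays are therefore independent.

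Add the terms of (C.1) and divide by $N^\zeta$. Every entry receives the same number $K$ of noise terms, which proves claim 2. ∎

## D Proof of the Low-Degree Bound (Thm. 3.2)

**Passing to the Gaussian model.** For a function $F$ of one entry and $g\in E_\theta$, put $\tilde F(g)=\int F\,(1+g)\,\mathrm dP_0$. This is affine in $g$, and the map $F\mapsto\tilde F$ preserves constants. If $\eta^2\le c_0$, Hypothesis 2.1 gives
$$\mathbb E\tilde F(\theta(z)+\eta W)^2\le(P_zF)^2+\eta^2\int(F-P_zF)^2\,\mathrm dP_0\le P_zF^2 .$$
So the map is an $L^2$ contraction, and so is its tensor product over all entries.

Apply this to $F-f(x_1)$, given the labels and the revealed set. An estimator of degree $D$ becomes a polynomial of degree $D$ in $G$, with no larger error.

Condition on $\omega$, within the event of Proposition C.1, and on the auxiliary Gaussians. The estimator is now a polynomial of degree $D$ in $B$. The $\xi_i$ are independent, centered and bounded.

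**The cumulant bound.** We use [11, Thm. 2.2]. Let $B=X+W$, where $W$ is standard Gaussian and independent of a bounded pair $(U,X)$. Then every polynomial $F$ of degree at most $D$ satisfies
$$\mathbb E(F(B)-U)^2\ge\mathrm{Var}\,U-\sum_{1\le|\mathbf k|\le D}\kappa_{\mathbf k}^2/\mathbf k!\,,$$
where $\kappa_{\mathbf k}$ is the joint cumulant of $U$ and of $\mathbf k_l$ copies of each coordinate $X_l$.

Take $U=f(x_1)$, and use product bases for the coordinates of $B$. Consider a list of $m$ coordinates, with $L\le pm$ vertex slots in total. Its cumulant vanishes if vertex $1$ occupies no slot, or if another vertex occupies exactly one. Otherwise the list involves at most $(L-1)/2$ other vertices.

For given orders of the coordinates, there are at most $(CL)^LN^{(L-1)/2}$ such lists. Each has squared cumulant at most
$$C^m(m+1)^{2m+2}N^{-L/2-2\zeta m}.$$
Hence the sum is at most
$$N^{-1/2}\sum_{m=1}^D\big(Cm^{p+2}N^{-2\zeta}\big)^m,$$
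which is $o(1)$ for $D\le N^{\zeta/(p+2)}$. Average over $\omega$ and use Proposition C.1(1). ∎

## E Proof of the Reduction (Thm. 3.3)

Suppose that an estimator beats the bound by a constant for infinitely many $N$. We may assume $|\hat f_i|\le\|f\|_\infty$. We construct a test that contradicts Hypothesis 2.3, with
$$n=\lceil N^{1/2+\zeta/p}\rceil,\qquad k=\lceil N/n\rceil+p-1 .$$
The test tries every partition $\mathcal P$, and every guess $a_1,\dots,a_{p-1}$ for the clique vertices of the last $p-1$ parts. We analyze the correct choice under the alternative. Let $v$ be the indicator vector of the clique in the other parts.

**Step 1: Gaussian tensors.** For a non-empty set $J$ of at most $p$ vertices in those parts, read the edge $J\cup\{a_1,\dots,a_{p-|J|}\}$. These bits are independent. A bit equals $1$ if $J$ lies in the clique, and is uniform otherwise.

Let $\mu=1/\log N$ and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Map a bit $1$ to a draw from $\varphi_\mu$. Map a bit $0$ to a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. Up to total variation $e^{-c\log^2N}$, the result is $\mu\prod_{a\in J}v_a$ in standard Gaussian noise.

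Use (A.1) to duplicate each coordinate boundedly many times. This gives the full tensors $c\mu\,v^{\otimes j}$, $1\le j\le p$, in independent standard Gaussian noise.

**Step 2: candidate signals.** Sample $\omega$ from its marginal law. Split $[N]$ into blocks of size at most $n$, one for each of these parts. For every vertex $a$ of a part and every $i$ in its block, draw $x_i^a$ independently from the posterior given $\omega_i$. Put $\xi_i^a=\delta_{x_i^a}-\rho_i$.

Define $x_i=x_i^a$, where $a$ is the clique vertex of the part. The test does not know $\mathbf x$, but $(\mathbf x,\omega)$ has the law in Proposition C.1.

Let $U$ be the block-diagonal matrix with columns $(\xi_i^a)_i$, so that $Uv=\xi$. Given $\omega$, each block is a stack of $|\mathcal X|$ matrices with independent, centered, bounded entries. Hence $\|U\|\le C\sqrt n$, except with probability $Cke^{-n}$.

Since $c\mu(C\sqrt n)^{-j}\ge\mu_j$, applying (A.1) with a multiple of $U^{\otimes j}$ produces $B$. Given $(\mathbf x,\omega)$, the law of $B$ does not depend on the other candidates.

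**Step 3: the channel.** Form $G$ by Proposition C.1, and let $\bar G_e$ be the projection of $G_e$ on $E$. By Hypotheses 2.1 and 2.2, $1+\bar G_e\ge0$ except with probability $e^{-N^c}$. Draw $Y_e$ from $(1+\bar G_e)P_0$.

This law is affine in the centered noise $W_e$. So the law of $Y_e$ given $\mathbf x$ is within $N^{-p-1+o(1)}$ of $P_{x_e}$. The whole instance, including its revealed labels, is within total variation $o(1)$ of the model.

**Step 4: decoding.** Run the estimator. Give each vertex $a$ the score $\sum_i\hat f_i\langle f,\xi_i^a\rangle$, summed over its block. Keep $a$ if its score exceeds $n^{2/3}$. By Hoeffding's inequality and the independence in Step 2, w.h.p. no vertex outside the clique is kept.

For the true signal, we have
$$\mathbb E(\hat f_i-f(x_i))^2\ge\mathbb E\,\mathrm{Var}(f(x_i)\mid\omega)-2\,\mathbb E\hat f_i\langle f,\xi_i\rangle .$$
By our assumption and Proposition C.1(1), the scores of the clique vertices have expected sum at least $cN$. Each score is at most $Cn$. So with probability at least $c$, we keep at least $ck$ clique vertices.

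Declare the alternative if, for some choice, the kept set is a clique of size at least $\sqrt k$. Under the null, w.h.p. no such clique exists. The advantage of this test does not tend to zero, which is a contradiction. ∎

## F Proof of the Threshold Formulas (Cor. 3.4 and Cor. 3.5)

For the lower bounds we exhibit an $N^\varepsilon$-barrier, which gives (3.1) by Lemma A.2(1). We take $S=q\Pi^\perp$ with $\nu\le q\le N^{-c}$. By Lemma A.1(2),
$$Q=\mathsf Q_{\mathcal P}(S)\preceq\Pi+Cq\Pi^\perp .$$
Throughout, $\varepsilon>0$ is small enough.

### F.1 Proof of Corollary 3.4

Put $u(x)=x^{k_F}$ and $\lambda_k=N^{p-1-2\alpha k}$. By (2.2), for bounded $f_1,\dots,f_p$,
$$\theta(f_1,\dots,f_p)=\sum_{k\le K}\gamma^ks_k\prod_l\langle f_l,x^k\rangle+O(\gamma^{K+1}). \tag{F.1}$$
The three exponents in the corollary are the values of $\alpha$ at which
$$\lambda_{k_F},\qquad\lambda_{k_F}\nu^{p-2},\qquad\lambda_{k_F}\lambda_{k_M}^{p-2}$$
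respectively equal $1$. For $p\ge3$, the third exponent exceeds the second exactly when $k_M<(2-1/p)k_F$.

**Lower bounds.** Let $\alpha>\alpha_\star$.

In case (i), take the one-cell partition. Then $\|\mathsf R(Q)\|\le C\lambda_{k_F}$, and $q=\max(\nu,N^{2\varepsilon}\lambda_{k_F})$ gives a barrier.

If $\pi$ is symmetric and $m_{k_F}=0$, partition by $|x|$. Then $H_{\mathcal P}$ is the space of odd functions, and it contains $u$. Flipping two signs shows that $\theta$ vanishes when one argument is odd and another is even. So $\mathsf R(Q)\preceq_{\mathcal P}C\lambda_{k_F}q^{p-1}I$, and $q=\nu$ gives a barrier.

In the remaining cases, take the one-cell partition, and replace $k_M$ by $2k_F$ if it is infinite. By (F.1), $\theta=O(\gamma^{k_M})$ when one argument is constant. Hence
$$\|\mathsf R(Q)\|\le C\big(\lambda_{k_M}+\lambda_{k_F}q^{p-1}\big).$$
Take $q=\max(\nu,N^{2\varepsilon}\lambda_{k_M})$. Since $\alpha$ exceeds both the second and the third exponent, we have $\lambda_{k_F}q^{p-2}\le N^{-2\varepsilon}$ and $q\le N^{-c}$. This is a barrier.

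**Upper bounds.** Let $\alpha<\alpha_\star$. By Theorem 3.1, it suffices to show that $d_{N^{-\varepsilon}}(a,a')\ge1$ whenever $u(a)\ne u(a')$.

Suppose this fails along a subsequence. Lemma A.2(2) gives an $N^{-2\varepsilon}$-barrier $(\mathcal P,S)$ with $u^\circ=\Pi^\perp u\ne0$, and we may take $\mathcal P$ fixed. Let $Q=\mathsf Q_{\mathcal P}(S)$. By (F.1),
$$N^{p-1}\|\theta(f_1,\dots,f_p)\|^2\ge c\lambda_{k_F}\quad\text{if the $f_l$ are bounded and }|\langle f_l,u\rangle|\ge c. \tag{F.2}$$

If $\Pi u\ne0$, use $Q\succeq\Pi$ and (F.2) with $(u^\circ,\Pi u,\dots,\Pi u)$. The barrier inequality gives $\lambda_{k_F}\le CN^{2\varepsilon}$. This contradicts $\alpha<\alpha_\star$ in all three cases, and it settles case (i). So we may assume $u\in H_{\mathcal P}$.

In case (ii), (A.2), (F.2) and $Q\succeq\nu I$ give $\lambda_{k_F}\nu^{p-2}\le CN^{2\varepsilon}$, a contradiction.

In case (iii), define $\psi\in H_{\mathcal P}$ by
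$$\langle f,\psi\rangle=\gamma^{-k_M}\langle\theta(f,1,\dots,1),s_{k_M}\rangle,\qquad f\in H_{\mathcal P}.$$
By (F.1), $\psi$ is bounded and
$$\langle u,\psi\rangle\to m_{k_M}^{p-1}m_{k_F+k_M}\|s_{k_M}\|^2\ne0 .$$
The barrier inequality, $Q\succeq1\otimes1$ and Lemma A.1(3) give
$$Q\succeq S/2\succeq cN^{-2\varepsilon}\lambda_{k_M}\,\psi\otimes\psi .$$
Now apply (A.2), and (F.2) with $(u,u,\psi,\dots,\psi)$. We get $\lambda_{k_F}(N^{-2\varepsilon}\lambda_{k_M})^{p-2}\le CN^{2\varepsilon}$, again a contradiction. ∎

### F.2 Proof of Corollary 3.5

Write $j=j(\mathcal P)$. For $S=q\Pi^\perp$ we have $\mathsf R(Q)\preceq_{\mathcal P}N^{\beta-1+o(1)}q^{j-1}I$.

- If $j\ge2$ and $\beta<j/2$, then $q=\nu$ gives a barrier.
- If $\beta<1$, then $q=\max(\nu,N^{(\beta-1)/2})$ gives a barrier for any partition.

This proves the lower bound.

Conversely, suppose that $d_{N^{-\varepsilon}}(a,a')<1$ for two distinct labels. Lemma A.2(2) gives an $N^{-2\varepsilon}$-barrier with $H_{\mathcal P}\ne0$, and $Q\succeq\Pi+\nu\Pi^\perp$. Use the barrier inequality if $j=1$, and (A.2) if $j\ge2$. In both cases,
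$$N^{\beta-\max(j,2)/2+o(1)}\le CN^{2\varepsilon}.$$
This is impossible for $\beta>j_\star/2$, so Theorem 3.1 recovers every label. ∎
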